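# Polynomial Query Complexity Bounds for Tensor-Train Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor train stores an array of $n^d$ entries in $O(dnr^2)$ numbers. When the array can only be probed entry by entry, tensor trains are computed by cross approximation. The known error bounds for this method presuppose good pivots, which cannot in general be found without reading most of the array.

We give an algorithm that works for *every* tensor. From $\widetilde O(nr^2d^4/\delta)$ entries it computes a rank-$r$ tensor train whose error, outside a $\delta$ fraction of the entries, is $O(\sqrt d)$ times the best possible. This is the factor that TT-SVD achieves after reading all $n^d$ entries. With rank $O(dr/\varepsilon)$ the factor becomes $1+\varepsilon$. There is no dependence on coherence, conditioning or the size of the entries, and discarding some entries is unavoidable. The proof adapts the quantile analysis that Gupta, Parulekar, Price and Xun developed for diffusion models.

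## 1 Introduction

Tensor trains, also called matrix product states, are a basic tool for high-dimensional problems in numerical analysis and physics [Ose11, NF+25]. A tensor $T:[n]^d\to\mathbb R$ has *TT-rank at most $r$* if
$$T(x)=T_1(x_1)\,T_2(x_2)\cdots T_d(x_d),$$
where $T_t(s)$ is an $r_{t-1}\times r_t$ matrix, $r_0=r_d=1$, and every $r_t\le r$. For a tensor $A$, let $\mathrm{OPT}_r$ be its Frobenius distance to this class. The TT-SVD algorithm [Ose11] finds a rank-$r$ train with error at most $\sqrt{d-1}\,\mathrm{OPT}_r$, but it reads all of $A$.

In applications $A$ is often an integrand or the output of a simulation, and $n^d$ is far too large. One then uses *cross approximation* [OT10]. This method selects a few prefixes and suffixes at each of the $d-1$ cuts and rebuilds the tensor from the entries where they meet.

Savostyanov [Sav14] showed that pivots of maximum volume lose a factor $(\kappa r)^{O(\log d)}$ in the entrywise norm, where $\kappa$ measures conditioning. Osinsky [Osi19] sharpened the entrywise analysis. Qin et al. [QL+22] proved Frobenius bounds in terms of the conditioning of the selected pivots. None of these results finds the pivots from few queries, and the searches used in practice are heuristic. This leaves the following question:

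> Can a quasi-optimal tensor train be computed from polynomially many entries, with no assumption on the tensor?

**Setting 1.1.** The tensor $A:[n]^d\to\mathbb R$ is arbitrary, $d\ge2$, and we may query its entries adaptively. A distribution $\pi$ on $[n]^d$ specifies which entries matter. We can sample from $\pi$ and evaluate the marginal probability $\pi(u)$ of any prefix $u$. The main example is the uniform distribution. Time is counted in real arithmetic, with exact singular value decompositions. We write $\|X\|_G^2=\sum_{x\in G}X(x)^2$, and omit $G$ when it is the whole domain.

### 1.1 Our Results

The answer is yes, once a $\delta$ fraction of the entries is set aside. Throughout, $C$ denotes an absolute constant and $\widetilde O$ hides logarithms of $n,k,d,1/\varepsilon$.

**Theorem 1.2.** *In Setting 1.1, let $1\le r\le k$ and $\varepsilon,\delta\in(0,1]$. There is an algorithm that queries*
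$$\widetilde O\!\left(\frac{n\,k^2d^4}{\varepsilon^2\,\delta}\right)$$
*entries, runs in time polynomial in this number, and outputs a tensor train $\widehat T$ of rank at most $k$. With probability at least $0.99$, there is a set $G$ with $\pi(G)\ge1-\delta$ such that*
$$\|A-\widehat T\|_G^2\le(1+\varepsilon)\Big(1+C\,\frac{dr}{k}\Big)\mathrm{OPT}_r^2 .$$

Taking $k=r$ matches TT-SVD up to a constant. Taking $k=\lceil Cdr/\varepsilon\rceil$ gives error $(1+\varepsilon)\mathrm{OPT}_r$. For functions on a product space, the theorem reads as follows.

**Corollary 1.3.** *Let $\mu$ be a known product distribution on $[n]^d$, let $f:[n]^d\to\mathbb R$, and let $\eta^2=\inf_T\mathbb E_\mu(f-T)^2$ over trains of rank at most $r$. Each of the following holds with probability at least $0.99$.*

1. *From $\widetilde O(nr^2d^4/\delta)$ queries one obtains a rank-$r$ train $\hat f$ with $\Pr_\mu\big[|f-\hat f|>C\sqrt{d/\delta}\,\eta\big]\le\delta$.*
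2. *If $|f|\le1$, then in time $\mathrm{poly}(n,r,d,1/\varepsilon)$ one obtains a function $h$ with $\mathbb E_\mu(f-h)^2\le\eta^2+\varepsilon$.*

The earlier bounds allow the pivots to be chosen with full knowledge of $A$. With that freedom we discard nothing. Our cross is oversampled and weighted, so its reconstruction formula differs from the classical one.

**Theorem 1.4.** *For every $A$, $r\le k$, $\varepsilon\in(0,1]$ and $\eta>\mathrm{OPT}_r$, the prefixes, suffixes and weights in our algorithm can be chosen so that it reads $\widetilde O(nk^2d^4/\varepsilon^2)$ entries and*
$$\|A-\widehat T\|^2\le(1+\varepsilon)(1+Cdr/k)\,\eta^2 .$$

**Barrier for Frobenius accuracy.** Theorem 1.2 is false with $G=[n]^d$. A tensor with one nonzero entry has rank one, and locating that entry takes $\Omega(n^d)$ queries (Section 4). Excluding such tensors by a flatness assumption is costly in high order. For instance, almost all of the Frobenius mass of $\prod_t x_t$ on $\{1,2\}^d$ lies on an exponentially small fraction of its entries.

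Gupta, Parulekar, Price and Xun [GPPX24] met a similar obstacle in score estimation, where rare large errors make $L^2$ accuracy expensive. They required accuracy only outside a small set at each step. They proved this with one-sided concentration of a clipped loss, and combined the steps by stopping at the first bad one. We follow that plan, with the cuts of the train in place of diffusion times.

To state the two parts, call a function $F$ from a finite set to $\mathbb R^p$ a *table*, and put $\|F\|_G^2=\sum_{u\in G}|F(u)|^2$. Matrices act on tables pointwise. For $F:[n]^t\to\mathbb R^p$, define $F^\uparrow:[n]^{t-1}\to\mathbb R^{np}$ by stacking $F(u,1),\dots,F(u,n)$. This preserves the norm. For a matrix $V$ with $np$ rows, $V[s]$ is its $s$-th block of $p$ rows.

The first lemma says that accuracy on most prefixes at each cut is enough.

**Lemma 1.5.** *Let $F_t:[n]^t\to\mathbb R^{k_t}$, $1\le t\le d$, be tables with $k_d=1$ and $F_d=A$. For $2\le t\le d$, let $V_t\in\mathbb R^{nk_t\times k_{t-1}}$ have orthonormal columns and let $G_t\subseteq[n]^{t-1}$. Put*
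$$\widehat T(x)=V_d[x_d]\cdots V_2[x_2]\,F_1(x_1),\qquad G=\{x:\ x_{<t}\in G_t\text{ for all }t\ge2\}.\tag{1}$$
*Then*
$$\|A-\widehat T\|_G\le\Big(\sum_{t=2}^d\|(I-V_tV_t^\top)F_t^\uparrow\|_{G_t}^2\Big)^{1/2}+\sum_{t=2}^d\|F_{t-1}-V_t^\top F_t^\uparrow\|_{G_t}.$$

The second lemma provides that accuracy. Given a table $M:U\to\mathbb R^D$ and independent samples $u_1,\dots,u_m$ from a distribution $\pi$ on $U$, let
$$\widehat\Sigma=\frac1m\sum_{i=1}^m\frac{M(u_i)M(u_i)^\top}{\pi(u_i)}.$$
The *empirical top-$k$ subspace* of $M$ is the span of $\min(k,D)$ leading eigenvectors of $\widehat\Sigma$, with ties broken arbitrarily.

**Lemma 1.6 (Main Lemma).** *Let $M=M^*+E$, where the values of $M^*$ lie in a subspace of dimension at most $r\le k$. Let $\lambda>0$ satisfy $\lambda\ge\|E\|^2/k$, and let $\delta\in(0,1]$. There is a set $G\subseteq U$, not depending on the samples, with $\pi(G)\ge1-\delta$ and the following property.*

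*If $m\ge24(k/\delta)\log(D/\zeta)$, then with probability at least $1-\zeta$ the projection $P$ onto the empirical top-$k$ subspace satisfies*
$$\|(I-P)M\|_G^2\le\|(I-P)E\|^2+\frac{2r}{k}\,\hat\omega+r\lambda,\qquad\text{where }\ \hat\omega=\frac1m\sum_i\frac{|E(u_i)|^2}{\pi(u_i)}.$$

Neither the sample size nor the error involves the size of $M^*$. Appendix C derives Theorem 1.2 from the two lemmas.

## 2 Related Work

The closest algorithms are those of Nouy [Nou19] and Haberstich, Nouy and Perrin [HNP23]. They also build a tensor network from point evaluations by alternating empirical PCA with interpolation or weighted least squares. Their error bounds take the quality of the empirical principal subspaces as a hypothesis, and their constants compound along the tree. The examples of Section 4 show that such a hypothesis can fail for rank-one tensors. To our knowledge, Theorem 1.2 is the first relative-error guarantee for arbitrary tensors with query complexity polynomial in $d$.

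When $A$ has exactly low rank, recovery on most entries follows from the learning algorithm for multiplicity automata [BB+00], which relies on exact linear dependencies. Query algorithms are also known for low-rank language models [LM25] and for models of approximately low logit rank [GLS25]. These output a sampler that is close in total variation. With the whole tensor as input, Mahankali, Woodruff and Zhang [MWZ24] obtain error $(1+\varepsilon)\mathrm{OPT}_r$ at rank $\widetilde O(dr/\varepsilon)$. We reach this tradeoff on $G$ from polynomially many entries.

For matrices, optimal completion from random entries is known under incoherence [Har26]. Kelner et al. [KL+23] dropped incoherence by recovering 99% of the rows and columns, a relaxation of the same kind as ours. Applied to a balanced unfolding of $A$, their result uses at least $n^{d/2}$ entries.

Two tools in our proof come from randomized linear algebra. The weights in the proof of Lemma 1.6 are a ridge version of the reweighting of Cohen et al. [CL+15]; see also [CMM17]. Suffixes are selected by leverage-score sampling [DMM06].

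## 3 Proof Overview

### 3.1 A single cut

**Background: TT-SVD.** Start from $F_d=A$. For $t=d,\dots,2$, let $V_t$ span the top-$k$ principal subspace of the vectors $F_t^\uparrow(u)$, and set $F_{t-1}=V_t^\top F_t^\uparrow$. The output is (1). Two operations take exponential time. Finding $V_t$ sums over all prefixes, and evaluating $F_t$ sums over all suffixes.

**Sampling prefixes.** The empirical second moment of a heavy-tailed table need not be close to the true one. However, PCA only needs that no direction be much heavier on $G$ than on the sample. In the analysis we therefore shrink each vector into an ellipsoid, which changes at most a $\delta$ fraction of them. Shrinking can only decrease the empirical second moment, and the shrunken vectors obey the lower matrix Chernoff bound.

### 3.2 The sweep

**Stopping.** The component discarded at cut $t$ is orthogonal to the retained subspace for each prefix separately. Deleting bad prefixes thus preserves Pythagoras' identity, and the discarded components add in squares.

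**Sampling suffixes.** We keep a weighted list of $q$ suffixes. Extending it by one symbol gives $nq$ suffixes, which we subsample back to $q$. An unbiased subsample alone would cause an error proportional to the size of $A$.

To avoid this, we run a second PCA on the raw queried values and make the subsample *exact* on the resulting subspace. The subsampling error is then proportional to the distance from that subspace, which Lemma 1.6 controls. With $q\approx kd^2$, each step amplifies errors by only $1+O(1/d)$.

**Paying for the noise once.** The first term in Lemma 1.6 is the part of the noise that the projection removes. That part is absent at later cuts, so these terms telescope to about $\mathrm{OPT}_r^2$. Each cut adds only $O(r/k)\,\mathrm{OPT}_r^2$ more.

## 4 Hardness of Approximating in Frobenius Norm

In this section $\pi$ is uniform. An estimate is *wrong* at an entry if it is off by at least $1$ there. Algorithms may be randomized and adaptive, and may output any tensor.

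**A hidden block.** The first instance shows that entries must be discarded.

**Lemma 4.1.** *Let $1\le j\le d$, and let $A(x)=\sigma\,\mathbf 1[x_{\le j}=z]$ for independent uniform $z\in[n]^j$ and $\sigma\in\{\pm1\}$. Any algorithm making at most $n^j/4$ queries is, with probability at least $3/8$, wrong on at least an $n^{-j}/2$ fraction of the entries.*

Here $\mathrm{OPT}_1=0$. Taking $j=d$, any finite approximation factor over all entries needs $\Omega(n^d)$ queries. Taking $n=2$ and varying $j$, the guarantee of Theorem 1.2 needs $\Omega(\min\{1/\delta,2^d\})$ queries.

**An arbitrary core.** The second instance shows that, for fixed $d$ and $\delta$, the dependence on $n$ and $r$ is optimal up to logarithms.

**Lemma 4.2.** *Let $d\ge3$, let $r$ divide $n$, and let $\delta\le1/5$. Any algorithm with the guarantee of Theorem 1.2 needs more than $nr^2/2$ queries.*

## 5 Conclusion and Future Work

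Every tensor can be approximated with TT-SVD accuracy, on all but a $\delta$ fraction of its entries, from polynomially many queries.

We do not know the optimal power of $d$, and we have not analyzed finite precision. The algorithm does not identify $G$. The benchmark $\mathrm{OPT}_r$ is measured over all entries, and it would be useful to allow outliers there too. Finally, the stopping argument uses the linear order of the cuts, so general tree networks remain open.

## A Sample Complexity at a Single Cut

**Proof of Lemma 1.6.** Let $W^*$ be a subspace of dimension at most $r$ that contains the values of $M^*$. Put $\kappa=2k/\delta$.

*Clipping.* For $w\in[0,1]^U$, define
$$\Sigma_w=\sum_uw_uM(u)M(u)^\top,\qquad\tau_u(w)=M(u)^\top(\Sigma_w+\lambda I)^{-1}M(u).$$
Let $\Psi(w)_u=\min\{1,\kappa\pi(u)/\tau_u(w)\}$, with $\Psi(w)_u=1$ when $M(u)=0$. The map $\Psi$ is continuous and order-preserving. Its iterates starting from the all-ones vector therefore decrease to a fixed point $w$. Set $G=\{u:w_u=1\}$. Then
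$$w_u\tau_u(w)\le\kappa\pi(u)\ \text{ for all }u,\quad\text{with equality for }u\notin G.\tag{2}$$

*Few rows are clipped.* For any $w'\in[0,1]^U$, the trace of $\Sigma_{w'}$ on $(W^*)^\perp$ is at most $\|E\|^2$. So its eigenvalues beyond the top $r$ sum to at most $\|E\|^2$, and
$$\sum_uw'_u\tau_u(w')=\operatorname{tr}\big[\Sigma_{w'}(\Sigma_{w'}+\lambda I)^{-1}\big]\le r+\frac{\|E\|^2}{\lambda}\le2k.\tag{3}$$
Together with (2), this gives $\pi(U\setminus G)\le2k/\kappa=\delta$.

*One-sided concentration.* Let $H=(\Sigma_w+\lambda I)^{-1/2}$ and
$$Y_i=H\Big(\frac{w_{u_i}}{\pi(u_i)}M(u_i)M(u_i)^\top+\lambda I\Big)H.$$
These matrices are positive semidefinite, and by (2) their operator norm is at most $\kappa+1\le3k/\delta$. Their mean is $I$, since (2) forces $w_uM(u)=0$ whenever $\pi(u)=0$. By Lemma E.1, their average is at least $I/2$ with probability at least $1-\zeta$.

On this event, $w\le1$ gives $\Sigma_w+\lambda I\preceq2(\widehat\Sigma+\lambda I)$. Hence
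$$\sum_{u\in G}M(u)M(u)^\top\preceq2\widehat\Sigma+\lambda I.\tag{4}$$

*The residual.* Let $\Pi$ be the orthogonal projection onto $(I-P)W^*$. It has rank at most $r$, satisfies $\Pi P=0$, and $I-P-\Pi$ annihilates $W^*$. Thus
$$|(I-P)M(u)|^2=|\Pi M(u)|^2+|(I-P-\Pi)E(u)|^2\le|\Pi M(u)|^2+|(I-P)E(u)|^2.$$
By (4), $\|\Pi M\|_G^2\le2\operatorname{tr}(\Pi\widehat\Sigma)+r\lambda$.

Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\widehat\Sigma$, padded with zeros. Since $\Pi P=0$,
$$\operatorname{tr}(\Pi\widehat\Sigma)\le\sum_{i=k+1}^{k+r}s_i\le\frac rk\sum_{i=r+1}^{k+r}s_i\le\frac rk\,\hat\omega .$$
The last step holds because the trace of $\widehat\Sigma$ on $(W^*)^\perp$ is at most $\hat\omega$. ∎

**Remark A.1.** If $\delta\le1/2$ and $\pi(u)\ge\tau_u(\mathbf 1)/(4k)$ for all $u$, then $\Psi(\mathbf 1)=\mathbf 1$, so $G=U$.

## B Sweeping with Our Single-Cut Guarantee

We use the following case of the triangle inequality in $\mathbb R^2$: for $a,b,c\ge0$,
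$$\sqrt{a^2+(b+c)^2}\le\sqrt{a^2+b^2}+c.\tag{5}$$

**Proof of Lemma 1.5.** Define $\widehat F_1=F_1$ and $\widehat F_t^\uparrow=V_t\widehat F_{t-1}$, so that $\widehat F_d=\widehat T$. Let
$$H_t=\{x\in[n]^t:\ x_{<j}\in G_j\text{ for }2\le j\le t\},\qquad e_t=\|F_t-\widehat F_t\|_{H_t}.$$
Then $e_1=0$, $H_d=G$, and $H_t=(H_{t-1}\cap G_t)\times[n]$.

With $\Delta_t=F_{t-1}-V_t^\top F_t^\uparrow$, we have
$$(F_t-\widehat F_t)^\uparrow=(I-V_tV_t^\top)F_t^\uparrow+V_t\big(F_{t-1}-\widehat F_{t-1}-\Delta_t\big).$$
The two terms are orthogonal at every prefix. Summing over $H_{t-1}\cap G_t$ gives
$$e_t^2\le\|(I-V_tV_t^\top)F_t^\uparrow\|_{G_t}^2+\big(e_{t-1}+\|\Delta_t\|_{G_t}\big)^2.$$
The lemma follows by induction on $t$, using (5). ∎

The next lemma is the telescoping bound for the noise.

**Lemma B.1.** *For any tables $N_t:[n]^t\to\mathbb R^{k_t}$,*
$$\Big(\sum_{t=2}^d\|(I-V_tV_t^\top)N_t^\uparrow\|^2\Big)^{1/2}\le\|N_d\|+\sum_{t=2}^d\|N_{t-1}-V_t^\top N_t^\uparrow\|.$$

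*Proof.* Let $\beta_t=\|(I-V_tV_t^\top)N_t^\uparrow\|$ and $\Xi_t=\sum_{j=2}^t\|N_{j-1}-V_j^\top N_j^\uparrow\|$. We show by induction that $(\sum_{j=2}^t\beta_j^2)^{1/2}\le\|N_t\|+\Xi_t$. This is trivial for $t=1$.

For $t\ge2$, we have $\|N_{t-1}\|+\Xi_{t-1}\le\|V_t^\top N_t^\uparrow\|+\Xi_t$. So the induction hypothesis and (5) give
$$\Big(\sum_{j=2}^t\beta_j^2\Big)^{1/2}\le\sqrt{\beta_t^2+\|V_t^\top N_t^\uparrow\|^2}+\Xi_t=\|N_t\|+\Xi_t.\qquad∎$$

## C Query Complexity of Tensor-Train Approximation

Let $B$ be a matrix with $\ell$ orthonormal columns and rows $b_j$. A *leverage sample* for $B$ is a matrix $S$ with $q$ independent rows, each equal to $e_j^\top/\sqrt{qp_j}$ with probability $p_j=|b_j|^2/\ell$. For a sufficiently large constant $c_1$, set
$$q=\lceil c_1kd^2\varepsilon^{-2}\log(kd)\rceil,\qquad m=\lceil48(kd/\delta)\log(600\,dnq)\rceil.$$

The algorithm maintains a matrix $K_t$ and a linear map $\mathcal Q_t$ from tensors to tables on $[n]^t$. Each coordinate of $(\mathcal Q_tX)(u)$ is a stored weight times $X(u,z)$, for a stored suffix $z$. Write
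$$R_t=(\mathcal Q_tA)^\uparrow,\qquad F_t=K_t\mathcal Q_tA,\qquad\text{so that}\quad F_t^\uparrow=(I_n\otimes K_t)R_t.$$

**Algorithm 1.** Start with $\mathcal Q_dX=X$ and $K_d=(1)$. For $t=d,d-1,\dots,2$:

1. Draw $m$ fresh prefixes of length $t-1$ from $\pi$, and evaluate $R_t$ and $F_t^\uparrow$ on them.
2. Let $W_t$ be the empirical top-$k$ subspace of $R_t$. Let the columns of $V_t$ be an orthonormal basis of the empirical top-$k$ subspace of $F_t^\uparrow$.
3. Let $L_t=V_t^\top(I_n\otimes K_t)$. Let the columns of $B_t$ be an orthonormal basis of $W_t+\operatorname{rowspan}(L_t)$; there are at most $2k$ of them.
4. Draw a leverage sample $S_t$ for $B_t$. Set $\mathcal Q_{t-1}X=S_t(\mathcal Q_tX)^\uparrow$ and $K_{t-1}=L_tB_t(S_tB_t)^+$.

Finally, evaluate $F_1$ on all of $[n]$ and return the train (1).

One evaluation of $R_t$ takes at most $nq$ queries, as does the final step. The total is at most $dmnq$, as claimed. The output has rank at most $k$, and all matrices involved have polynomial size.

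**Proof of Theorem 1.2.** Fix $\eta>\mathrm{OPT}_r$ and a train $T$ of rank at most $r$ such that $N=A-T$ has $\|N\|\le\eta$. Define
$$E_t=(\mathcal Q_tN)^\uparrow,\qquad N_t=K_t\mathcal Q_tN,\qquad\rho_t=\|E_t\|^2,\qquad\hat\rho_t=\frac1m\sum_i\frac{|E_t(u_i)|^2}{\pi(u_i)},$$
where the $u_i$ are the prefixes drawn at step $t$.

By Lemma E.2(a) and induction, $\mathbb E\rho_t\le\eta^2$. Also $\mathbb E\hat\rho_t\le\mathbb E\rho_t$. So $Z_t=\rho_t+\hat\rho_t+\eta^2$ satisfies $\mathbb EZ_t\le3\eta^2$. Put $\zeta=1/(600d)$.

*Step 1: stability.* Let $\mathcal E_t$ be the event that
$$B_t^\top S_t^\top S_tB_t\succeq\Big(1-\frac1{2d}\Big)I.$$
By Lemma E.2(c), its conditional failure probability is at most $2k\,e^{-q/(16kd^2)}\le\zeta$. On $\mathcal E_t$ we have $\|K_{t-1}\|_{\rm op}^2\le\|K_t\|_{\rm op}^2/(1-\frac1{2d})$. Hence, as long as these events hold,
$$\|K_t\|_{\rm op}^2\le2.\tag{6}$$

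*Step 2: the two principal subspaces.* Condition on everything before step $t$. The vector $(\mathcal Q_tT)^\uparrow(u)$ is a linear function of $T_1(u_1)\cdots T_{t-1}(u_{t-1})$. So the tables $R_t-E_t$ and $F_t^\uparrow-N_t^\uparrow$ each take values in a subspace of dimension at most $r$.

We apply Lemma 1.6 twice, each time with discarded mass $\delta/(2d)$, failure probability $\zeta$, and $\lambda=(2\rho_t+\eta^2)/k$.

Applied to $R_t$, it gives a set $G_t'$ with
$$\|(I-P_{W_t})R_t\|_{G_t'}^2\le\rho_t+2\hat\rho_t+2\rho_t+\eta^2\le3Z_t.\tag{7}$$

If (6) holds, then $|N_t^\uparrow(u)|^2\le2|E_t(u)|^2$ for every $u$, so the lemma also applies to $F_t^\uparrow$. It gives a set $G_t''$ with
$$\|(I-V_tV_t^\top)F_t^\uparrow\|_{G_t''}^2\le\|(I-V_tV_t^\top)N_t^\uparrow\|^2+\frac{4r}{k}Z_t.\tag{8}$$

Let $\mathcal E$ be the event that $\mathcal E_t$, (7) and (8) hold for all $t$. It fails with probability at most $3d\zeta=1/200$. On $\mathcal E$, put $G_t=G_t'\cap G_t''$ and define $G$ by (1). A union bound gives $\pi(G)\ge1-\delta$.

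*Step 3: the subsampling error.* Drop the subscript $t$ from $B,S,L$, and write $v^\perp=(I-BB^\top)v$. By construction $L=LBB^\top$. On $\mathcal E$, every vector $v$ therefore satisfies
$$K_{t-1}Sv-Lv=LB\,(B^\top S^\top SB)^{-1}B^\top S^\top Sv^\perp .$$
Here $\|L\|_{\rm op}\le\sqrt2$ by (6), and the inverse has norm at most $4/3$. So
$$|K_{t-1}Sv-Lv|\le2\,|B^\top S^\top Sv^\perp|.$$

For $v=R_t(u)$, the vector on the left is $(F_{t-1}-V_t^\top F_t^\uparrow)(u)$. For $v=E_t(u)$, it is $(N_{t-1}-V_t^\top N_t^\uparrow)(u)$. Thus, on $\mathcal E$,
$$\|F_{t-1}-V_t^\top F_t^\uparrow\|_{G_t}+\|N_{t-1}-V_t^\top N_t^\uparrow\|\le2X_t,\tag{9}$$
where
$$X_t=\mathbf 1\{(7)\text{ holds}\}\cdot\Big(\|B^\top S^\top SR_t^\perp\|_{G_t'}+\|B^\top S^\top SE_t^\perp\|\Big).$$

Everything in $X_t$ other than $S$ is determined before $S$ is drawn. Since $W_t$ lies in the range of $B$, (7) gives $\|R_t^\perp\|_{G_t'}^2\le3Z_t$. Lemma E.2(b) now yields
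$$\mathbb EX_t^2\le2\cdot\frac{2k}{q}\,\mathbb E[3Z_t+\rho_t]\le\frac{40k}{q}\,\eta^2 .$$

*Step 4: combining the bounds.* For $c_1$ large enough, Markov's inequality shows that each of
$$\sum_tZ_t\le1200\,d\eta^2,\qquad2\sum_tX_t\le\varepsilon\eta/3$$
fails with probability at most $1/400$. So both hold together with $\mathcal E$ with probability at least $0.99$.

On that event, substitute (8) into Lemma 1.5, and bound the noise terms by Lemma B.1, using $\|N_d\|\le\eta$. With (5) and (9), this gives
$$\|A-\widehat T\|_G\le\Big(\eta^2+\frac{4r}{k}\sum_tZ_t\Big)^{1/2}+2\sum_tX_t\le\Big(1+\frac\varepsilon3\Big)\Big(1+4800\,\frac{dr}{k}\Big)^{1/2}\eta .$$
Since $(1+\varepsilon/3)^2\le1+\varepsilon$, this is the claim with $\eta$ in place of $\mathrm{OPT}_r$.

The algorithm does not depend on $\eta$, so neither does the random variable $\min\{\|A-\widehat T\|_G:\pi(G)\ge1-\delta\}$. Letting $\eta\downarrow\mathrm{OPT}_r$ and using continuity of probability completes the proof. ∎

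**Proof of Corollary 1.3.** Delete any symbols of probability zero. Apply Theorem 1.2 to $A=\sqrt\mu\,f$ with $\pi=\mu$, and set $\hat f=\widehat T/\sqrt\mu$. Multiplication by $\mu^{\pm1/2}$ only rescales the cores, so it preserves TT-rank. Hence $\mathrm{OPT}_r=\eta$ and
$$\mathbb E_\mu\big[\mathbf 1_G(f-\hat f)^2\big]\le(1+\varepsilon)(1+Cdr/k)\,\eta^2 .$$

For part 1, take $k=r$, $\varepsilon=1$ and discarded mass $\delta/2$, and apply Markov's inequality.

For part 2, let $h$ be $\hat f$ clipped to $[-1,1]$. Clipping does not increase the error, and the squared error outside $G$ is at most $4$. Since $\eta\le1$, it suffices to take the accuracy parameter, the discarded mass and $dr/k$ to be small constant multiples of $\varepsilon$. ∎

**Proof of Theorem 1.4.** The proof of Theorem 1.2 uses that the prefix distributions are marginals of a single $\pi$ only to bound $\pi(G)$. We may therefore choose the distribution at step $t$ as a function of $A$ and the past.

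Take $\delta=1$. By (3), the scores $\tau_u(\mathbf 1)$ of each of the two tables in Step 2 sum to at most $2k$. So one distribution satisfies the condition of Remark A.1 for both tables. With this choice every $G_t$ is all of $[n]^{t-1}$. The bound in Step 4 then holds over all entries with positive probability, so some outcome achieves it. ∎

## D Hardness of Approximating in Frobenius Norm

**Proof of Lemma 4.1.** Fix the algorithm's randomness and run it on the zero tensor. It touches at most $n^j/4$ of the $n^j$ blocks. With probability at least $3/4$ the block $z$ is untouched, and then the run on $A$ is identical for both values of $\sigma$.

Every real number is at distance at least $1$ from $+1$ or from $-1$. So for at least one of the two signs, the output is wrong on at least half of the block. ∎

**Proof of Lemma 4.2.** Let $A(x)=\Gamma(x_1\bmod r,\ x_2,\ x_3\bmod r)$, where $\Gamma$ is an array of $nr^2$ independent uniform signs. This tensor has TT-rank at most $r$.

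After at most $nr^2/2$ queries, at least half of the signs are unseen and remain uniform. So the expected fraction of wrong entries is at least $1/4$. Since $\mathrm{OPT}_r=0$, the guarantee of Theorem 1.2 would make this expectation at most $\delta+0.01<1/4$. ∎

## E Utility Results

**Lemma E.1 (Matrix Chernoff, lower tail [Tro12]).** *Let $Y_1,\dots,Y_m$ be independent positive semidefinite $D\times D$ matrices with $\mathbb EY_i=I$ and $\|Y_i\|_{\rm op}\le R$. For $\theta\in(0,1)$,*
$$\Pr\Big[\lambda_{\min}\Big(\frac1m\sum_iY_i\Big)\le1-\theta\Big]\le D\,e^{-\theta^2m/(2R)}.$$

**Lemma E.2.** *Let $S$ be a leverage sample with $q$ rows for a matrix $B$ with $\ell$ orthonormal columns, and let $v$ be a fixed vector.*

- (a) *$\mathbb E|Sv|^2\le|v|^2$.*
- (b) *If $B^\top v=0$, then $\mathbb E|B^\top S^\top Sv|^2\le(\ell/q)|v|^2$.*
- (c) *$B^\top S^\top SB\succeq(1-\theta)I$ except with probability at most $\ell\,e^{-\theta^2q/(2\ell)}$.*

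*Proof.* For (a), $\mathbb E|Sv|^2=\sum_{j:\,p_j>0}v_j^2$.

For (b), $B^\top S^\top Sv$ is the average of $q$ independent copies of $b_jv_j/p_j$. This vector has mean $B^\top v=0$ and second moment $\sum_{j:\,p_j>0}|b_j|^2v_j^2/p_j\le\ell|v|^2$.

For (c), apply Lemma E.1 to the matrices $b_jb_j^\top/p_j$, which have mean $I$ and norm $\ell$. ∎
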